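\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,tabularx,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\bk}{\mathbf k}
\newcommand{\Lad}{\mathsf{Ladder}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Jointly Attainable Guarantees in Smooth Stochastic Convex Optimization: Adaptive Clipping, High Probability, and the Price of Noise Adaptation}}
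\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic method is often expected to be accurate under many noise models and at many confidence levels at once. We determine which such requirements one algorithm can meet, up to universal constants and an additive noise-free term. The setting is $L$-smooth convex optimization with $T$ gradient queries, where $L$, $T$ and a bound $D$ on the norm of a minimizer are known. A noise model may be any set of laws for the noise norm that is downward closed in the increasing convex order; moment bounds and sub-Gaussian bounds are examples. We show that \textbf{every algorithm is matched by an adaptive clipping method} specified by $O(\log T)$ integers. Whenever the algorithm reaches accuracy $\varepsilon$ with probability $1-\delta$ on scalar quadratics with i.i.d.\ noise from some model, the clipping method reaches $O(\varepsilon+LD^2/T)$ with the same probability, in every dimension and for every conditionally unbiased oracle in that model. This holds simultaneously for all models and all $3\le\log(1/\delta)\le\lfloor\sqrt T/10\rfloor$. If $\log(1/\delta)$ is restricted to be at most $\lfloor T^{1/17}\rfloor$, the additive term can be reduced to $LD^2/T^2$. In the same sense, guarantees that are \textbf{attainable in pairs are attainable together}. Finally, any algorithm with expected error at most $R(\sigma D/\sqrt T+LD^2/T)$ for all variances $\sigma^2$ has \textbf{polynomial worst-case error tails} of index $O(R^2)$, and clipping attains this order in the stated confidence range.
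\end{abstract}
\clearpage\tableofcontents\clearpage

\section{Introduction}
Adaptive gradient methods reach the correct expected rate without being told the noise level. On a ball of radius $D$, projected AdaGrad-Norm has expected error $O(LD^2/T+\sigma D/\sqrt T)$ for every variance $\sigma^2$ \cite{duchi,mcmahan,levy}. Ou and Wang \cite{ouwang} prove a bound of this form for the unprojected method with bounded iterates. They also construct one finite-variance instance on which its average iterate has no polynomial rate with polylogarithmic dependence on the failure probability $\delta$. Clipping repairs the dependence on $\delta$ \cite{nazin,gorbunov,chezhegov}, but the usual rate-optimal threshold is computed from both $\sigma$ and $\delta$.

Read together, the two results of \cite{ouwang} suggest that poor confidence may be a consequence of noise adaptation itself. This is one case of a broader question. A guarantee names a noise model, an accuracy and a confidence level. A user who knows little about the noise wants many guarantees at once: for small and large noise, for light and heavy tails, and for moderate and high confidence. \emph{Which families of guarantees can a single algorithm satisfy, and which algorithms are needed to satisfy them?} Minimax theory considers one guarantee at a time and does not answer this.

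We answer both parts, up to constants and a noise-free term, for noise models that constrain the size of the noise. Imagine that all observed gradients point one way, except for a few large ones that reverse their sum. An algorithm must decide how many such exceptions it takes to convince it. This gives one integer for each dyadic accuracy. We prove that these integers limit the algorithm's performance under every noise model. We then construct a clipping method that takes the integers as input and attains all of these limits together.

\subsection{Our contributions}
Table~\ref{tab:summary} lists the results. The upper bounds assume that $L,D,T$ are known. They hold for $3\le\log(1/\delta)\le B$, where $B\le\sqrt T/10$ is an integer chosen in advance. They lose a universal factor and an additive term $\kappa LD^2/T^2$, where $\kappa=1$ if $B^{17}\le T$ and $\kappa=B^2$ otherwise.
\begin{enumerate}[leftmargin=*]
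\item \textbf{Adaptive clipping matches every algorithm.}
Theorem~\ref{thm:main} assigns to each algorithm one clipping method that inherits all of its guarantees. The original guarantees are needed only on scalar quadratics with i.i.d.\ additive noise. The inherited ones hold for all smooth convex objectives, in every dimension, with history-dependent noise.
\item \textbf{A characterization of joint attainability.}
Theorem~\ref{thm:char} gives three explicit inequalities on the law of the noise norm. They are necessary for every algorithm and sufficient for clipping.
\item \textbf{All conflicts are pairwise.}
By Theorem~\ref{thm:pairs}, an arbitrary family of guarantees can be met by one method as soon as each pair in the family can. Individually attainable guarantees that share the noise model, or share the confidence level, never conflict (Corollary~\ref{cor:either}).
\item \textbf{The price of noise adaptation.}
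Theorem~\ref{thm:price} shows that adapting to the variance within a factor $R$ forces polynomial tails, and that the best tail index has order $R^2$. Theorem~\ref{thm:fixed} gives one quadratic with i.i.d.\ noise, all of whose moments are finite, on which every method with $R=T^{o(1)}$ has the confidence failure found for AdaGrad in \cite{ouwang}.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}p{0.25\linewidth}>{\raggedright\arraybackslash}p{0.23\linewidth}>{\raggedright\arraybackslash}X@{}}
\toprule
Theorem & Noise & Algorithms & Result\\
\midrule
\ref{thm:main} & All noise classes at once & Arbitrary & Matched by one clipping ladder\\
\ref{thm:char} & All noise classes at once & Arbitrary & Three necessary and sufficient inequalities\\
\ref{thm:pairs} & All noise classes at once & Arbitrary & Pairwise attainability implies joint attainability\\
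\ref{thm:price} & Unknown finite variance & Adaptive within a factor $R$ & Optimal tail index $\Theta(R^2)$\\
\ref{thm:fixed} & One i.i.d.\ law with all moments finite & Adaptive within a factor $T^{o(1)}$ & No polynomial rate with polylogarithmic confidence\\
\bottomrule
\end{tabularx}
\caption{Results for smooth convex objectives. Noise classes are defined in Section~\ref{sec:setup}. Upper bounds are in the sense of \eqref{eq:match} and require $3\le\log(1/\delta)\le B\le\sqrt T/10$.}
\label{tab:summary}
\end{table}

\subsection{Related work}
\paragraph{Confidence of adaptive methods.}
Chezhegov et al.\ \cite{chezhegov} show that unclipped AdaGrad and Adam can depend poorly on $\delta$. Ou and Wang \cite[Section~3.2]{ouwang} obtain such a failure for the average iterate on a fixed instance. Both arguments follow the trajectory of a particular update. Our lower bounds use only an algorithm's guarantees. Our spike law has the same form as the rare-correction oracle of \cite[Section~3.3]{ouwang}.

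\paragraph{Clipping under heavy tails.}
High-probability bounds for clipped methods appear in \cite{nazin,gorbunov,sadiev,nguyen,liuzhou}; see \cite{elbakkali} for a recent accelerated extension. Some variants can be run without knowing $\sigma$ \cite{nguyen,liuzhou}, but Theorem~\ref{thm:price} shows that no method has the tuned rate for all $\sigma$ and $\delta$ together. Truncation around a robust gradient estimate is used in \cite{nazin}, and a fixed number of the largest gradients is filtered in \cite{vanerven}. These works analyze a given method under a given type of assumption. We are not aware of an earlier family of methods that matches every algorithm across noise models. Refinements based on directional information about the noise \cite{liurefined,zhang} lie outside our setting.

\paragraph{Limits of adaptation.}
Carmon and Hinder \cite{carmon} quantify the cost of an unknown distance, alone or together with an unknown gradient scale. They also determine the minimax error quantiles for nonsmooth problems with known parameters. In our setting the distance is known, so adaptation in expectation costs only a constant, and the price appears in the tails.

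The closest precedent is in mean estimation. Following Catoni \cite{catoni}, Devroye, Lerasle, Lugosi and Oliveira \cite[Theorem~3.2]{devroye} show that one estimator can be sub-Gaussian over a wide range of $\delta$ when the variance is known up to a constant, and not otherwise. The change of measure in our Lemma~\ref{lem:spike} is a version of their Poisson argument, so the qualitative conflict between unknown variance and unknown confidence is due to them. Distribution-by-distribution lower bounds at a fixed confidence level are given in \cite{dang}. What we add is a description of all attainable trade-offs over all noise classes, and a method that realizes them when each query depends on the preceding answers.

\paragraph{Tools.}
Our threshold rule is a sequential form of Lepski's method \cite{lepski}. The robust center is that of \cite{nemirovski,hsu}. The optimizer combines optimistic gradient steps \cite{rakhlin} with queries at running averages \cite{cutkosky,kavis,joulani}. Checking and rewinding, used in Appendix~\ref{app:fast}, is a standard device in computation with unreliable answers \cite{feige}.

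\section{Preliminaries and setup}\label{sec:setup}
\paragraph{Problem and notation.}
Fix $L,D>0$ and a budget of $T$ queries. We minimize $f:\R^d\to\R$ and write $\Delta(x)=f(x)-f(x^\star)$. Norms are Euclidean. The letter $C$ denotes universal constants, which may change between occurrences.

\begin{assumption}\label{ass:f}
The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le D$.
\end{assumption}

Replacing $f$ by $f(D\,\cdot)/(LD^2)$, and dividing gradients by $LD$, reduces everything to $L=D=1$. We use these units in all proofs.

\paragraph{Oracle and noise classes.}
An algorithm is any measurable, possibly randomized, rule that makes at most $T$ queries and returns a point $\hat x$. The $s$th answer $g_s$ is the gradient at the queried point plus noise $\xi_s$. Let $\cF_s$ be generated by the random seed and the first $s$ answers.

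For nonnegative random variables, write $W\preceq Z$ if $\E\varphi(W)\le\E\varphi(Z)$ for all nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. This is the increasing convex order. A \emph{noise class} $\cP$ is a set of laws of integrable nonnegative variables such that $Z\in\cP$ and $W\preceq Z$ imply $W\in\cP$.

\begin{assumption}[Oracle in $\cP$]\label{ass:oracle}
For every $s$, almost surely, $\E[\xi_s\mid\cF_{s-1}]=0$ and the conditional law of $\|\xi_s\|$ given $\cF_{s-1}$ belongs to $\cP$.
\end{assumption}

\begin{remark}
Each of the conditions $\E Z^p\le\sigma^p$ with $p\ge1$, $\E\exp(Z^2/\sigma^2)\le e$, and $Z\le\sigma$ defines a noise class. Unions and intersections of noise classes are noise classes. A single integrable law $Z$ generates the class $\{W:W\preceq Z\}$.
\end{remark}

\paragraph{Guarantees.}
Fix an integer $B$ with $3\le B\le\sqrt T/10$. Put $\kappa=1$ if $B^{17}\le T$, and $\kappa=B^2$ otherwise. A \emph{guarantee} is a triple $(\cP,\varepsilon,\delta)$ with $\cP$ a noise class, $\varepsilon>0$ and $3\le\log(1/\delta)\le B$.

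A \emph{scalar test} is an objective $f(x)=\frac a{2D}(x\mp D)^2$ on $\R$, with $0<a\le LD$, together with i.i.d.\ centered additive noise. An algorithm \emph{passes} $(\cP,\varepsilon,\delta)$ if $\Prob\{\Delta(\hat x)>\varepsilon\}\le\delta$ on every scalar test with $|\xi_1|\in\cP$. A method \emph{matches} $(\cP,\varepsilon,\delta)$ if
\begin{equation}\label{eq:match}
 \Prob\Big\{\Delta(\hat x)>C_\star\Big(\varepsilon+\kappa\frac{LD^2}{T^2}\Big)\Big\}\le\delta
\end{equation}
for every dimension $d$ and every objective and oracle satisfying Assumptions~\ref{ass:f} and~\ref{ass:oracle}. Here $C_\star$ is one universal constant, supplied by Appendix~\ref{app:suff}.

\paragraph{Algorithms.}
Let $N=\lfloor2\log_2T\rfloor$. A \emph{ladder} is a vector $\bk=(k_0,\dots,k_N)\in\{1,\dots,B\}^{N+1}$. Its budgets and thresholds are
\begin{equation}\label{eq:levels}
 H_j=\frac{2^jLD}{T},\qquad \lambda_j=\frac{8H_j}{k_j},\qquad 0\le j\le N.
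\end{equation}
The thresholds need not be monotone in $j$.

The \emph{clipping rule} receives a sequence of pairs $(g_s,c_s)$, each consisting of an answer and a center. With $r_s=\|g_s-c_s\|$, it records the total disagreement between adjacent levels on the pairs received so far:
\[
 \Lambda_i(s)=\sum_{u\le s}\big|\min\{r_u,2\lambda_i\}-\min\{r_u,2\lambda_{i+1}\}\big|,\qquad 0\le i<N.
\]
Let $j(s)$ be the smallest $j\in\{0,\dots,N\}$ such that $\Lambda_i(s)\le1120H_i$ for all $j\le i<N$. The rule returns the projection of $g_s$ onto the ball of radius $2\lambda_{j(s)}$ around $c_s$.

The \emph{center} of a list of vectors is the member around which the smallest ball contains more than half of the list; ties are broken by index. If more than half of the list lies within distance $u$ of a point, the center lies within $3u$ of that point. Indeed, its ball has radius at most $2u$, and two majorities intersect.

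The \emph{base iteration} with $n$ rounds is as follows, in the units $L=D=1$. Let $\Pi$ project onto the unit ball, and set $\alpha_t=t/n$, $A_t=\sum_{i\le t}\alpha_i$, $y_0=\hat g_0=0$ and $b_0=1/n$. Round $t$ computes
\begin{equation}\label{eq:base}
\begin{aligned}
 z_t&=\Pi\big(y_{t-1}-\alpha_t\hat g_{t-1}/b_{t-1}\big),& x_t&=A_t^{-1}\textstyle\sum_{i\le t}\alpha_iz_i,\\
 y_t&=\Pi\big(y_{t-1}-\alpha_t\hat g_t/b_{t-1}\big),& b_t^2&=b_{t-1}^2+\alpha_t^2\|\hat g_t-\hat g_{t-1}\|^2,
\end{aligned}
\end{equation}
where $\hat g_t$ is an estimate of $\nabla f(x_t)$ obtained between the two lines.

A \emph{batch estimate} queries one point $8B$ times, passes each answer through the clipping rule with the center of these answers, and averages the results. The method $\Lad(\bk)$ runs $\lfloor T/(24B)\rfloor$ rounds of \eqref{eq:base} with batch estimates and returns the last $x_t$. We call this Phase~I. If $B^{17}\le T$ and $B$ exceeds a universal constant, the method also runs the two phases of Appendix~\ref{app:fast}, whose only purpose is to remove the factor $B^2$ from the noise-free term.

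\section{Main results}
We begin with the comparison theorem and the characterization from which it follows. We then describe when guarantees conflict, and apply the theory to adaptation to an unknown variance.

\subsection{Every algorithm is matched by a clipping ladder}
\begin{theorem}[Ladders match all algorithms]\label{thm:main}
Fix $L,D>0$ and integers $T,B$ with $3\le B\le\sqrt T/10$. For every algorithm $\cA$ there is a ladder $\bk$ such that $\Lad(\bk)$ matches every guarantee that $\cA$ passes.
\end{theorem}
\begin{proof}
Combine the two parts of Theorem~\ref{thm:char} below.
\end{proof}

\begin{remark}
The ladder is chosen before the noise class, the accuracy and the confidence level. An algorithm may, for instance, behave in one way under small sub-Gaussian noise, in another under large finite variance, and in a third under a $3/2$-moment bound. One ladder reproduces all of these guarantees. Up to the losses in \eqref{eq:match}, nothing is gained by going beyond clipping, and nothing is lost by moving from scalar quadratics with i.i.d.\ noise to the general problem.
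\end{remark}

\begin{remark}
An error of order $LD^2/T^2$ is unavoidable in high dimension, even without noise \cite{nemirovski,woodworth}. Thus for $B^{17}\le T$, the dimension-free guarantees of any algorithm are matched within a constant factor. For the largest allowed $B$, the additive term is at most $LD^2/T$, the order that appears in the expected rate of AdaGrad.
\end{remark}

\subsection{A characterization of jointly attainable guarantees}
Given a guarantee $(\cP,\varepsilon,\delta)$, let $J$ be the smallest $j\in\{0,\dots,N\}$ with $DH_j/T>2\varepsilon$, and put
\begin{equation}\label{eq:params}
 \ell=\log(1/\delta),\qquad H=H_J,\qquad \rho=16H/\ell .
\end{equation}
A ladder is \emph{compatible} with the guarantee if, for all $Z\in\cP$ and all $J\le j\le N$,
\begin{align}
 T\,\E\big[Z\min\{Z/\rho,1\}\big]&\le2H,\tag{C1}\label{C1}\\
 T\,\E\big[Z\one\{Z>8H_j/k_j\}\big]&\le4H_j,\tag{C2}\label{C2}\\
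 T\,\Prob\{Z\ge2H_j/m\}&\le2m\,e^{-\ell/(4m)}\quad\text{for all integers }k_j\le m\le\ell/4.\tag{C3}\label{C3}
\end{align}
If $J$ does not exist, then $\varepsilon\ge LD^2/4$, and every point of the ball of radius $D$ has error at most $8\varepsilon$. In that case we regard the three conditions as satisfied.

\begin{theorem}[Necessary and sufficient conditions]\label{thm:char}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\roman*)]
\item For every algorithm $\cA$ there is a ladder compatible with every guarantee that $\cA$ passes.
\item For every ladder $\bk$, the method $\Lad(\bk)$ uses at most $T$ queries and matches every guarantee compatible with $\bk$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Let $k_j$ be the number of spikes, of total size about $H_j$, from which onward $\cA$ follows the spikes. Since $\cA$ often ignores $k_j-1$ spikes, it fails when such spikes carry real mass; this gives \eqref{C2}. Since it follows $m\ge k_j$ spikes, it fails when they occur by chance; this gives \eqref{C3}. Condition \eqref{C1} is a two-point testing bound. See Appendix~\ref{app:nec}.

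For the converse, the three conditions imply that with probability $1-\delta$ the clipping rule never rises above level $J$. The lower budgets form a geometric series. The clipped noise is therefore within total distance $CH$ of the noise truncated at $\rho$, although the method knows neither $J$ nor $\rho$. A pathwise inequality for \eqref{eq:base} turns this into an error bound. See Appendix~\ref{app:suff}.
\end{proof}

\begin{remark}
Condition \eqref{C1} does not involve the ladder; it describes what can be achieved for one guarantee alone. Condition \eqref{C2} limits the bias of clipping and bounds $k_j$ from above. Condition \eqref{C3} limits the influence of outliers and bounds $k_j$ from below. No condition couples two different levels.
\end{remark}

\subsection{Conflicts between guarantees are pairwise}
\begin{theorem}[Pairwise attainability suffices]\label{thm:pairs}
In the setting of Theorem~\ref{thm:main}, let $\mathcal G$ be any family of guarantees. Suppose that for every two members of $\mathcal G$, not necessarily distinct, some algorithm passes both. Then one method $\Lad(\bk)$ matches every member of $\mathcal G$.
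\end{theorem}

\begin{corollary}[Knowing the class or the confidence is enough]\label{cor:either}
In the same setting, suppose that each member of $\mathcal G$ satisfies \eqref{C1}, as it does if some algorithm passes it. If all members have the same $\delta$, or all have the same $\cP$, then one method $\Lad(\bk)$ matches all of them.
\end{corollary}
\begin{proof}[Proof sketch]
At each level a guarantee confines $k_j$ to an interval, and pairwise intersecting intervals have a common point. For the corollary, choosing $k_j$ near $\ell/2$ makes \eqref{C3} vacuous and \eqref{C2} a consequence of \eqref{C1}. Appendix~\ref{app:pairs} gives both proofs.
\end{proof}

\begin{remark}\label{rem:moments}
For $1<p\le2$, the class $\E Z^p\le\sigma^p$ satisfies \eqref{C1} with $\varepsilon=\sigma D(\ell/T)^{1-1/p}$; see \eqref{eq:C1moment}. When $B^{17}\le T$, the corollary gives the rate
\[
 O\bigg(\frac{LD^2}{T^2}+\sigma D\Big(\frac{\log(1/\delta)}T\Big)^{1-1/p}\bigg),\qquad 3\le\log(1/\delta)\le B,
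\]
to a method that knows $\delta$ but not $(\sigma,p)$, and to another that knows $(\sigma,p)$ but not $\delta$. The accelerated bounds of \cite{gorbunov,sadiev} use all three parameters and have logarithmic factors in the first term.
\end{remark}

\subsection{Noise adaptation forces polynomial tails}
For $R\ge1$, call an algorithm \emph{$R$-adaptive} if, for every $\sigma\ge0$ and every scalar test with noise variance at most $\sigma^2$,
\begin{equation}\label{eq:adaptive}
 \E\Delta(\hat x)\le R\Big(\frac{\sigma D}{\sqrt T}+\frac{LD^2}T\Big).
\end{equation}
Projected AdaGrad-Norm with averaging is $O(1)$-adaptive \cite{levy}.

\begin{theorem}[The optimal tail index]\label{thm:price}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\cA$ be $R$-adaptive, with $m=\lceil1024R^2\rceil\le T$. Let $\sigma>0$ and
$\max\{\sigma D\sqrt{m/T},\,8RLD^2/T\}\le\varepsilon\le LD^2/2$. On some scalar test with variance $\sigma^2$,
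\begin{equation}\label{eq:tail-lower}
 \Prob\{\Delta(\hat x)\ge\varepsilon\}\ge\frac14\Big(\frac{\sigma^2D^2m}{32\,\varepsilon^2T}\Big)^{2m}.
\end{equation}
\item Let $3\le B\le\sqrt T/10$ and $1\le k\le B$ be integers. The constant ladder $k_j\equiv k$ satisfies the following for all $\sigma>0$, $p\in(1,2]$ and $\delta\in[e^{-B},e^{-3}]$. Under Assumptions~\ref{ass:f} and~\ref{ass:oracle} with the class $\E Z^p\le\sigma^p$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail-upper}
 \Delta(\hat x)\le C\bigg(\sigma D\Big(\frac kT\Big)^{1-1/p}\delta^{-1/(4pk)}+\kappa\frac{LD^2}{T^2}\bigg).
\end{equation}
For $B=\lfloor\sqrt T/10\rfloor$, this method is $C\sqrt k$-adaptive.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Adaptivity at a large variance obliges the algorithm to follow $O(R^2)$ spikes. At a smaller variance, the same spikes occur with polynomially small probability and mislead it. Part (ii) is a direct check of \eqref{C1}--\eqref{C3}. See Appendix~\ref{app:price}.
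\end{proof}

For $p=2$ and $k$ of order $R^2$, both bounds describe an error quantile of order $R\sigma DT^{-1/2}\delta^{-\Theta(1/R^2)}$. The hard test in part (i) depends on $T$. The next result removes that dependence.

\begin{theorem}[One instance for all adaptive algorithms]\label{thm:fixed}
Let $f(x)=\frac L2(x+D)^2$, with i.i.d.\ additive noise from a fixed symmetric law of finite variance. For each $T$, let $\hat x_T$ be the output of an $R_T$-adaptive algorithm, where $R_T=o(\sqrt T)$. Put $m_T=\lceil1024R_T^2\rceil$ and $M_T=LDT/m_T$. For all sufficiently large $T$,
\begin{equation}\label{eq:fixed}
 \Prob\{\Delta(\hat x_T)\ge LD^2/2\}\ge\tfrac14\,\Prob\{M_T\le\xi_1\le2M_T\}^{4m_T}.
\end{equation}
In particular, suppose that $|\xi_1|$ is log-normal and $R_T=T^{o(1)}$. Then there are no constants $K_0,a,b>0$ and polynomial $P$ for which
\[
 \Delta(\hat x_T)\le K_0\big[T^{-a}+P(\log(1/\delta))T^{-b}\big]
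\]
holds with probability at least $1-\delta$ for all large $T$ and all $\delta\in(0,1/2)$.
\end{theorem}

\begin{remark}
The excluded bound is the one excluded for unprojected AdaGrad in \cite{ouwang}. That result also keeps the unprojected trajectory bounded, which ours does not address. Here the instance is fixed before the algorithm is, and its noise is i.i.d.\ with all moments finite. No change of update or output rule can remove the failure while preserving \eqref{eq:adaptive} with a subpolynomial $R$.
\end{remark}

\section{Conclusion}
For known $L,D,T$ and $3\le\log(1/\delta)\le B\le\sqrt T/10$, the guarantees of any algorithm over all noise classes are captured by $O(\log T)$ integers, up to constants and a noise-free term. Adaptive clipping realizes every such list. Conflicts between guarantees are therefore pairwise, and the conflict between variance adaptation and confidence gives a tail index of order $R^2$.

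The constants are large and have not been optimized. Noise classes constrain only the norm of the noise, so gains from symmetry or covariance structure are not described. An unknown distance or horizon, and the largest confidence range on which $\kappa=1$ is possible, are not treated here.

\appendix
\newpage
\section*{APPENDIX}
Appendices~\ref{app:nec} and~\ref{app:suff} prove the two parts of Theorem~\ref{thm:char}, and hence Theorem~\ref{thm:main}. Appendix~\ref{app:pairs} treats pairwise attainability, and Appendix~\ref{app:price} treats variance adaptation. Throughout, $L=D=1$.

\section{Proof of Theorem~\ref{thm:char}(i)}\label{app:nec}
\subsection{Sign tests and spikes}
Fix a slope $a\in(0,1]$ and let $f_\pm(x)=\frac a2(x\mp1)^2$. Let $Y_1,\dots,Y_T$ be i.i.d.\ with mean $\pm a$. Answering the $s$th query $x$ by $ax-Y_s$ gives a scalar test for $f_\pm$ with noise magnitude $|Y_s-\E Y_s|$. The output of $\cA$ is the same function of $(Y_s)$ and the seed for both signs. Call the output \emph{wrong} if $\hat x\le0$ under $f_+$, or $\hat x>0$ under $f_-$. A wrong output has error at least $a/2$.

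For an integer $1\le m\le T$, the \emph{spike law} is
\begin{equation}\label{eq:spike}
 Y=-a+M\cdot\mathrm{Ber}(q),\qquad M=\frac{2aT}m,\qquad q=\frac mT .
\end{equation}
Its mean is $+a$. We say that \emph{$m$ spikes persuade $\cA$ at slope $a$} if $\Prob\{\hat x>0\}\ge3/4$ under this law.

\begin{lemma}\label{lem:spike}
Suppose that $m$ spikes persuade $\cA$ at slope $a$, and let $0\le q'\le q/2$. Consider $f_-$ with noise equal to $M$ and $-M$ with probability $q'$ each, and zero otherwise. Then the output is wrong with probability at least $\frac14(q'/q)^{2m}$.
\end{lemma}
\begin{proof}
Under \eqref{eq:spike}, Markov's inequality shows that more than $2m$ spikes occur with probability at most $1/2$. Hence, with probability at least $1/4$, there are at most $2m$ spikes and $\hat x>0$. Consider a sequence with $i\le2m$ entries equal to $-a+M$ and all others equal to $-a$. The ratio of its probability under the new law to its probability under \eqref{eq:spike} is
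\[
 \Big(\frac{q'}q\Big)^i\Big(\frac{1-2q'}{1-q}\Big)^{T-i}\ge\Big(\frac{q'}q\Big)^{2m}.
\]
Sum over the sequences of positive probability and integrate over the seed.
\end{proof}

We use two properties of the order $\preceq$. For integrable real $W$, and for $u>0$ and $q\in[0,1]$,
\begin{align}
 2|W|\preceq Z&\ \Longrightarrow\ |W-\E W|\preceq Z,\label{eq:centering}\\
 \E[Z\one\{Z\ge u\}]\ge uq&\ \Longrightarrow\ u\cdot\mathrm{Ber}(q)\preceq Z.\label{eq:twopoint}
\end{align}
The first follows from $\varphi(|W-\E W|)\le\frac12\varphi(2|W|)+\frac12\varphi(2\E|W|)$ and Jensen's inequality. The second follows from $\varphi(z)\ge z\varphi(u)/u$ for $z\ge u$.

\subsection{The ladder of an algorithm}
Let $a_j=H_j/T\le1$. Define $k_j$ as the smallest $k\in\{1,\dots,B\}$ such that $m$ spikes persuade $\cA$ at slope $a_j$ for every integer $m$ with $k\le m<B$. The value $k=B$ always qualifies. This ladder does not depend on any guarantee.

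Suppose that $\cA$ passes $(\cP,\varepsilon,\delta)$ and that $J$ exists, and fix $Z\in\cP$. For $j\ge J$ we have $a_j/2>\varepsilon$. Thus every sign test at slope $a_j$ with noise magnitude in $\cP$ has a wrong output with probability at most $\delta$. Since $\ell\ge3$, we also have $4\delta<e^{-\ell/2}$.

\paragraph{Condition \eqref{C1}.}
Let $a=a_J$ and $h=\E[Z\min\{Z/\rho,1\}]$, and suppose that $h>2a$. Put $\theta(Z)=(2a/h)\min\{Z/\rho,1\}\in[0,1]$. Given $Z$, draw a sign $S$ with conditional mean $\pm\theta(Z)$, and let $Y=SZ/2$. Then $\E Y=\pm a$, and the noise magnitude lies in $\cP$ by \eqref{eq:centering}. The Hellinger affinity of the two laws of $(Z,S)$ is
\[
 \E\sqrt{1-\theta(Z)^2}\ge1-\E\,\theta(Z)^2\ge1-\frac{\E[\theta(Z)Z]}\rho=1-\frac{2a}\rho=1-\frac\ell{8T}.
\]
By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity of the product laws. This is at least $\frac12(1-\ell/(8T))^{2T}\ge\frac12e^{-\ell/2}>2\delta$, a contradiction. Hence $Th\le2H$.

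\paragraph{Condition \eqref{C2}.}
If $k_j=1$, then $8H_j/k_j\ge\rho$, and \eqref{C2} follows from \eqref{C1}. Otherwise let $m=k_j-1$. These $m$ spikes do not persuade $\cA$, so the output under \eqref{eq:spike} is wrong with probability greater than $1/4>\delta$. The noise magnitude of this law is therefore not in $\cP$. By \eqref{eq:centering} and \eqref{eq:twopoint},
\[
 \E[Z\one\{Z\ge2M\}]<2Mq=4a_j .
\]
Since $2M=4H_j/m\le8H_j/k_j$, this proves \eqref{C2}.

\paragraph{Condition \eqref{C3}.}
Let $k_j\le m\le\ell/4$. Then $m<B$, so $m$ spikes persuade $\cA$ at slope $a_j$, and $M=2H_j/m$. Put $q'=\frac12\min\{q,\Prob(Z\ge M)\}$. The noise magnitude in Lemma~\ref{lem:spike} is stochastically smaller than $Z$, so it lies in $\cP$. The lemma gives $(q'/q)^{2m}\le4\delta\le e^{-\ell/2}$. Hence
\[
 q'/q\le e^{-\ell/(4m)}\le1/e<1/2 .
\]
It follows that $\Prob(Z\ge M)=2q'\le2(m/T)e^{-\ell/(4m)}$, which is \eqref{C3}.\qed

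\section{Proof of Theorem~\ref{thm:char}(ii)}\label{app:suff}
Fix a guarantee compatible with $\bk$, and an instance satisfying Assumptions~\ref{ass:f} and~\ref{ass:oracle}. The output lies in the unit ball, so we may assume that $J$ exists. In the notation of \eqref{eq:params},
\begin{equation}\label{eq:Hrange}
 T^{-2}\le H/T\le\max\{4\varepsilon,T^{-2}\}.
\end{equation}
Write $w_s=\|\xi_s\|$ and $\zeta_s=\xi_s\one\{w_s\le\rho\}$. If fewer than $T$ queries are made, set the remaining $\xi_s$ to zero.

\subsection{Concentration estimates}
\begin{lemma}\label{lem:conc}
Each of the following statements fails with probability at most $2e^{-3\ell}$.
\begin{enumerate}[label=(\alph*)]
\item $\sum_s\min\{w_s,\rho\}^2\le4\ell\rho^2$. In particular, $\sum_s\|\zeta_s\|^2\le342H^2$, and $w_s>\rho$ for at most $4\ell$ indices.
\item For all $j\ge J$, $\ \sum_sw_s\one\{\lambda_j<w_s\le\rho\}\le56H_j$.
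\item For all $j\ge J$, $\ \sum_s\min\{w_s,\lambda_j\}\one\{w_s>\rho\}\le224H_j$.
\item For a given predictable sequence with $\|v_s\|\le2$, $\ \max_{r\le T}|\sum_{s\le r}\ip{\zeta_s}{v_s}|\le100H$.
\item For a given predictable set $U$ of at most $\sqrt T$ indices, $\ \sum_{s\in U}\|\zeta_s\|\le64H$.
\item The center used in every batch estimate is within $6H/B$ of the true gradient.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_s$ be bounded and adapted, and suppose that all partial sums of $\E[e^{X_s}-1\mid\cF_{s-1}]$ are at most $\mu$. The exponential of $\sum_{s\le r}(X_s-\E[e^{X_s}-1\mid\cF_{s-1}])$ is a supermartingale, so
\begin{equation}\label{eq:ville}
 \Prob\Big\{\max_r\sum_{s\le r}X_s>\mu+u\Big\}\le e^{-u}.
\end{equation}
We take $u=3\ell$ unless stated otherwise. We use $e^x-1\le2x$ on $[0,1]$ and $e^x-1\le x+x^2$ on $[-1,1]$. Dividing \eqref{C1} by $T\rho$ gives, for all $Z\in\cP$,
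\begin{equation}\label{eq:C1split}
 \frac{\E[Z^2\one\{Z\le\rho\}]}{\rho^2}+\frac{\E[Z\one\{Z>\rho\}]}\rho\le\frac\ell{8T}.
\end{equation}

(a) Apply \eqref{eq:ville} to $X_s=\min\{w_s/\rho,1\}^2$ with $\mu=\ell/4$. Note that $4\ell\rho^2=1024H^2/\ell\le342H^2$.

(b) For each $j$, take $X_s=(w_s/\rho)\one\{\lambda_j<w_s\le\rho\}$. By \eqref{C2} we may use $\mu=8H_j/\rho=2^{j-J}\ell/2$. With $u=3\cdot2^{j-J}\ell$ we get $\rho(\mu+u)=56H_j$. The failure probabilities sum to at most $2e^{-3\ell}$.

(c) We control all levels with the single function
\[
 \Phi(w)=\one\{w>\rho\}\max_{J\le j\le N}\min\{w/H_j,\,8/k_j\}.
\]
We claim that, for $Z\in\cP$ and $v>0$,
\begin{equation}\label{eq:Phi}
 T\,\Prob\{\Phi(Z)>v\}\le\tfrac\ell2\,e^{-\ell v/32}.
\end{equation}
For $v<32/\ell$, this follows from $T\,\Prob(Z>\rho)\le\ell/8$, a consequence of \eqref{eq:C1split}. Let $v\ge32/\ell$. If no $j\ge J$ has $k_j<8/v$, then $\Phi\le v$. Otherwise let $j$ be the smallest such index; then $\Phi(Z)>v$ implies $Z>vH_j$. The integer $m=\lfloor8/v\rfloor$ satisfies $k_j\le m\le\ell/4$ and $2/m\le v$. So \eqref{C3} bounds the left side of \eqref{eq:Phi} by $2me^{-\ell/(4m)}\le\frac\ell2e^{-\ell v/32}$.

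With $\theta=\ell/64$, integrating \eqref{eq:Phi} gives
\[
 T\,\E[e^{\theta\Phi(Z)}-1]\le\frac\ell2\int_0^\infty\theta e^{\theta v}e^{-2\theta v}\,dv=\frac\ell2 .
\]
Now \eqref{eq:ville} with $X_s=\theta\Phi(w_s)$ gives $\sum_s\Phi(w_s)\le224$, which implies (c).

(d) Take $X_s=\pm\ip{\zeta_s}{v_s}/(2\rho)$. By unbiasedness, $\|\E[\zeta_s\mid\cF_{s-1}]\|\le\E[w_s\one\{w_s>\rho\}\mid\cF_{s-1}]$. Thus \eqref{eq:C1split} allows $\mu=\ell/8$, and $2\rho(\ell/8+3\ell)=100H$.

(e) Take $X_s=\one\{s\in U\}\|\zeta_s\|/\rho$. By \eqref{eq:C1split}, the conditional mean of $\|\zeta_s\|/\rho$ is at most $\sqrt{\ell/(8T)}$. So $\mu=\ell$ is allowed, and $4\ell\rho=64H$.

(f) Since $2H/B\le\rho$, inequality \eqref{eq:C1split} gives
\[
 \Prob\{w_s>2H/B\mid\cF_{s-1}\}\le\frac\ell{8T}\Big(\frac{\rho B}{2H}\Big)^2\le\frac{3B^2}T .
\]
Each batch begins at a stopping time. Its center can violate the claim only if at least $4B$ of its $8B$ answers have $w_s>2H/B$. This has probability at most $2^{8B}(3B^2/T)^{4B}=(12B^2/T)^{4B}$. There are at most $T$ batches, and $B^2\le T/100$. The total failure probability is thus at most $12B^2(0.12)^{4B-1}\le e^{-3B}\le e^{-3\ell}$.
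\end{proof}

We will use (d) for four predictable sequences and (e) for one predictable set. All the required statements then hold together with probability at least $1-18e^{-3\ell}\ge1-\delta$. The rest of this appendix is deterministic and takes place on that event.

\subsection{The clipping rule tracks truncation at the unknown level}
\begin{lemma}\label{lem:couple}
Suppose that some of the answers are passed through one copy of the clipping rule, each at most once, with centers within $6H/B$ of the corresponding true gradients. Let $\hat\xi_s$ be the returned vector minus the true gradient. Then, summing over these answers,
\[
 \sum_s\|\hat\xi_s-\zeta_s\|\le2016H .
\]
\end{lemma}
\begin{proof}
For $j\ge J$, each center error is at most $6H/B\le\lambda_j$.

We first show that $j(s)\le J$ throughout. Fix $J\le i<N$, and let $\lambda^-\le\lambda^+$ be $\lambda_i$ and $\lambda_{i+1}$ in increasing order. The $s$th term of $\Lambda_i$ vanishes unless $r_s>2\lambda^-$. In that case $w_s>\lambda^-$ and $r_s\le2w_s$. The term is therefore at most $2\min\{w_s,\lambda^+\}\one\{w_s>\lambda^-\}$. Splitting according to whether $w_s\le\rho$, parts (b) and (c) of Lemma~\ref{lem:conc} give
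\[
 \Lambda_i(s)\le2(56+224)H_{i+1}=1120H_i .
\]

Next let $\xi^J_s$ be the value that $\hat\xi_s$ would have if level $J$ were used. Projections of a point onto concentric balls lie on one ray. Hence
\[
 \sum_s\|\hat\xi_s-\xi^J_s\|
 \le\sum_{i<J}\ \sum_{s:\,j(s)\le i}\big|\min\{r_s,2\lambda_i\}-\min\{r_s,2\lambda_{i+1}\}\big|
 \le\sum_{i<J}1120H_i\le1120H .
\]
The second inequality applies the definition of $j(s)$ at the last $s$ with $j(s)\le i$.

Finally, $\xi_s^J=\xi_s$ when $w_s\le\lambda_J$, and $\|\xi^J_s\|\le3\lambda_J$ always. Consequently,
\[
 \|\xi^J_s-\zeta_s\|\le3\min\{w_s,\lambda_J\}\one\{w_s>\rho\}+4w_s\one\{\lambda_J<w_s\le\rho\}.
\]
By (b) and (c), these terms sum to at most $896H$.
\end{proof}

\subsection{A pathwise inequality for the base iteration}
The next lemma lets the analysis skip a round by assigning to it the gradient of a later round. Skipping is needed only in Appendix~\ref{app:fast}.

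\begin{lemma}\label{lem:base}
Run \eqref{eq:base} for $r\le n$ rounds with arbitrary vectors $\hat g_t$. Let $\cS\subseteq\{1,\dots,r\}$ contain $r$. Let $h_t$ be the gradient of $f$ at $x_i$, where $i$ is the first element of $\cS$ with $i\ge t$. Put
\[
 e_t=\alpha_t(\hat g_t-h_t),\qquad V^2=\sum_{t=2}^r\alpha_t^2\|h_t-h_{t-1}\|^2 .
\]
Then
\begin{equation}\label{eq:pathwise}
 A_r\Delta(x_r)+\frac n{16}V^2\le\frac{280}n+24\Big(\sum_{t\le r}\|e_t\|^2\Big)^{1/2}+\Big|\sum_{t\le r}\ip{e_t}{z_t-x^\star}\Big| .
\end{equation}
\end{lemma}
\begin{proof}
Let $d_t=\alpha_t\|\hat g_t-\hat g_{t-1}\|$. Use the projection inequality for $y_t$ with comparison point $x^\star$, and the one for $z_t$ with comparison point $y_t$. Their sum gives
\[
 \alpha_t\ip{\hat g_t}{z_t-x^\star}\le d_t\|z_t-y_t\|+\frac{b_{t-1}}2\big(\|y_{t-1}-x^\star\|^2-\|y_t-x^\star\|^2\big).
\]
We have $\|z_t-y_t\|\le\min\{2,d_t/b_{t-1}\}$ and $b_t\le b_{t-1}+d_t$. So the first term is at most $3d_t^2/b_t\le6(b_t-b_{t-1})$. Since $b_t$ is nondecreasing and all distances are at most $2$, the remaining terms sum to at most $2b_r$. Thus
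\begin{equation}\label{eq:regret}
 \sum_{t\le r}\alpha_t\ip{\hat g_t}{z_t-x^\star}\le8b_r\le8\bigg(\frac3n+V+3\Big(\sum_{t\le r}\|e_t\|^2\Big)^{1/2}\bigg).
\end{equation}
The last step uses the triangle inequality, $\|h_1\|\le2$, and $\alpha_t\le2\alpha_{t-1}$ for $t\ge2$.

Let $i<i'$ be consecutive elements of $\cS$. Smoothness and convexity give
\[
 f(x_{i'})-f(x_i)\le\ip{h_{i'}}{x_{i'}-x_i}-\tfrac12\|h_{i'}-h_i\|^2,
 \qquad \Delta(x_{i'})\le\ip{h_{i'}}{x_{i'}-x^\star}.
\]
Multiply these by $A_i$ and $A_{i'}-A_i$, respectively, and use $A_{i'}x_{i'}-A_ix_i=\sum_{i<t\le i'}\alpha_tz_t$. This yields
\[
 A_{i'}\Delta(x_{i'})-A_i\Delta(x_i)\le\sum_{i<t\le i'}\alpha_t\ip{h_t}{z_t-x^\star}-\frac{A_i}2\|h_{i+1}-h_i\|^2 .
\]
For the first element $i'$ of $\cS$, the same holds with $i=0$ and the terms containing $A_0=0$ omitted. Also, $h_t=h_{t-1}$ when $t-1\notin\cS$, and $A_{t-1}\ge n\alpha_t^2/4$ for $t\ge2$. Summation gives
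\[
 A_r\Delta(x_r)+\frac n8V^2\le\sum_{t\le r}\alpha_t\ip{h_t}{z_t-x^\star}.
\]
Substitute $\alpha_th_t=\alpha_t\hat g_t-e_t$, apply \eqref{eq:regret}, and use $8V\le nV^2/16+256/n$.
\end{proof}

\subsection{Phase I}
Here $n=\lfloor T/(24B)\rfloor\ge T/(48B)$, and at most $T/3$ queries are made. Let $x^{\rm I}=x_n$. We apply Lemma~\ref{lem:base} with $\cS=\{1,\dots,n\}$, so that $e_t=\frac{\alpha_t}{8B}\sum_{s\in\text{batch }t}\hat\xi_s$.

Lemma~\ref{lem:couple} applies by Lemma~\ref{lem:conc}(f). Together with Lemma~\ref{lem:conc}(d) for $v_s=\alpha_t(z_t-x^\star)$, it bounds the last term of \eqref{eq:pathwise} by $CH/B$.

For the quadratic term, let $\bar\zeta_s\in(\R^d)^n$ have $\zeta_s$ in the block of its batch and zeros elsewhere, and put $W_s=\sum_{u\le s}\bar\zeta_u$. The function $\psi(W)=\sqrt{H^2+\|W\|^2}$ has gradient norm at most $1$ and Hessian norm at most $1/H$. At the end of the phase,
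\[
 \|W\|\le\psi(W)\le H+\sum_s\ip{\nabla\psi(W_{s-1})}{\bar\zeta_s}+\frac1{2H}\sum_s\|\zeta_s\|^2\le CH,
\]
by Lemma~\ref{lem:conc}(a) and a second use of (d). With Lemma~\ref{lem:couple}, this gives
\[
 \Big(\sum_t\|e_t\|^2\Big)^{1/2}\le\frac{\|W\|+2016H}{8B}\le\frac{CH}B .
\]
Since $A_n\ge n/2$, we conclude that
\begin{equation}\label{eq:phaseI}
 \Delta(x^{\rm I})\le C\Big(\frac HT+\frac{B^2}{T^2}\Big).
\end{equation}
By \eqref{eq:Hrange}, this proves the theorem when $B^{17}>T$. It also proves it when $B<B_0$, where $B_0$ is a universal constant fixed below. In these cases the method returns $x^{\rm I}$.

\subsection{Removing the factor \texorpdfstring{$B^2$}{B squared}}\label{app:fast}
Assume now that $B\ge B_0$ and $B^{17}\le T$. Inequality \eqref{eq:phaseI} is insufficient only when $H\le B^2/T$. Phase~II handles that case with one query in most rounds. Phase~III chooses between the two outputs. Each phase uses a fresh copy of the clipping rule.

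\paragraph{Phase II.}
Put
\[
 n=\lfloor T/6\rfloor,\qquad G=\frac1{TB^2},\qquad K=35000B^8 .
\]
The phase maintains a stack of rounds of \eqref{eq:base}. Round $t$ stores a \emph{primary answer} $g_t$, an estimate $\hat g_t$ and a \emph{reference} $\bar g_t$, and it is either checked or unchecked. Round $0$ is checked, with $\bar g_0=0$. When the top of the stack is round $t-1$, compute $x_t$ and query it once to obtain $g_t$.
\begin{itemize}
\item If $t<n$ and $\alpha_t\|g_t-\bar g_{t-1}\|\le G$, add round $t$ as unchecked, with $\hat g_t=\bar g_t=g_t$.
\item Otherwise raise an \emph{alarm}. Starting with $i=t$, repeat the following. Query $x_i$ another $2K+1$ times and compute the center $c$ of these answers. If round $i-1$ is unchecked and $\alpha_i\|c-\bar g_{i-1}\|>3G$, delete round $i$ and decrease $i$ by one. If not, keep round $i$ as checked, set $\bar g_i=c$, let $\hat g_i$ be the result of the clipping rule on $(g_i,c)$, and end the alarm.
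\end{itemize}
The phase returns $x^{\rm II}=x_n$ once round $n$ is checked. If it is about to exceed $T/3$ queries, it aborts and returns $x^{\rm II}=x^{\rm I}$.

Three facts follow from the definition. A checked round is never deleted or checked again. While a round is on the stack, the rounds below it do not change. Between alarms,
\begin{equation}\label{eq:invariant}
 \alpha_t\|\bar g_t-\bar g_{t-1}\|\le3G\quad\text{if round $t$ is on the stack and round $t-1$ is unchecked.}
\end{equation}

Call a primary query in round $t$ \emph{exposed} if round $t-1$ is unchecked and $\alpha_t\|\nabla f(x_t)-\bar g_{t-1}\|>2G$. This is determined before the answer arrives. We use Lemma~\ref{lem:conc}(e) for the first $\lfloor\sqrt T\rfloor$ exposed queries. We use (d) a third time, with $v_s=\alpha_t(z_t-x^\star)$ at primary queries and $v_s=0$ elsewhere.

\begin{lemma}\label{lem:fast}
If $B_0$ is large enough and $H\le B^2/T$, then Phase~II does not abort and $\Delta(x^{\rm II})\le CH/T$.
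\end{lemma}
\begin{proof}
Call an answer \emph{rough} if its noise has norm greater than $G/10$. Since $G\le\rho$, Lemma~\ref{lem:conc}(a) bounds the number of rough answers by $34200H^2/G^2\le K$. Every center computed in this phase is therefore within $0.3G$ of the true gradient. As $0.3G\le6H/B$, Lemma~\ref{lem:couple} applies to the checked rounds.

We study the run up to the end of alarm number $8K$, or the whole run if there are fewer alarms.

\emph{Step 1: cost and deleted rounds.}
A deleted round either started an alarm or was an unchecked round on the stack. In the second case, $\alpha_i\|g_i-\bar g_{i-1}\|\le G$ and $\alpha_i\|c-\bar g_{i-1}\|>3G$, so $g_i$ is rough. Hence at most $9K$ rounds are deleted and at most $17K$ centers are computed. The number of queries is at most $n+9K+17K(2K+1)$. Because $T\ge B_0B^{16}$, a large $B_0$ makes this at most $T/3$, and also gives $9K\le\sqrt T$. So there is no abort in this part of the run.

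An exposed query has a rough answer or raises an alarm, so at most $9K$ queries are exposed. The primary query of every deleted round is exposed, by the deletion test and the accuracy of centers. Lemma~\ref{lem:conc}(e) therefore bounds the sum of $\|\zeta_s\|$ over the primary answers of deleted rounds by $64H$.

\emph{Step 2: the state after an alarm.}
Let the stack consist of rounds $1,\dots,r$ immediately after an alarm, so that round $r$ is checked. Index the noise of the primary answers by their rounds. Let $\cS$ consist of the rounds that are checked or have $w_t\le\rho$, and use the notation of Lemma~\ref{lem:base}.

For unchecked $t\in\cS$ we have $e_t=\alpha_t\zeta_t$, and for checked $t$ we have $e_t=\alpha_t\hat\xi_t$. At most $4\ell$ rounds lie outside $\cS$, and they have $\zeta_t=0$. For such a round $t$, let $i$ be the next element of $\cS$. Rounds $t,\dots,i-1$ are unchecked, $i-t\le4\ell$, and $\|\bar g_i-\nabla f(x_i)\|\le\rho$. Since the weights increase, \eqref{eq:invariant} gives
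\[
 \|e_t\|=\alpha_t\|\bar g_t-\nabla f(x_i)\|\le12\ell G+\rho .
\]
These terms sum to at most $48\ell^2G+4\ell\rho\le112H$, because $\ell\le B$ and $H\ge1/T$. With Lemma~\ref{lem:couple},
\[
 \sum_{t\le r}\|e_t-\alpha_t\zeta_t\|\le2128H .
\]
The sum $\sum_{t\le r}\alpha_t\ip{\zeta_t}{z_t-x^\star}$ equals the corresponding sum over all primary queries so far, minus the terms of deleted rounds. By Lemma~\ref{lem:conc}(d) and Step~1, its absolute value is at most $100H+128H$. Lemma~\ref{lem:conc}(a) controls $\sum_t\|\zeta_t\|^2$. Thus \eqref{eq:pathwise} and $1/n\le CH$ give
\begin{equation}\label{eq:afteralarm}
 A_r\Delta(x_r)+\frac n{16}V^2\le CH .
\end{equation}

\emph{Step 3: the number of alarms.}
We count the alarms up to the moment considered in Step~2. Call an alarm \emph{short} if it deletes nothing, and \emph{long} otherwise.

Short alarms occur at distinct rounds, all of which remain on the stack. At most $2K+2$ of these rounds $t$ have $t\in\{1,n\}$ or a rough primary answer in round $t$ or $t-1$. For any other such $t$, both $t-1$ and $t$ lie in $\cS$, and the alarm condition implies $\alpha_t\|h_t-h_{t-1}\|>G-0.1G-0.3G>G/2$. By \eqref{eq:afteralarm}, there are at most $4V^2/G^2\le CH/(TG^2)\le CB^6$ of these. So there are at most $2K+2+CB^6$ short alarms.

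Consider a long alarm that ends at round $i$ and is not the latest alarm. Suppose that neither $g_i$ nor the next primary answer $g'$ is rough. Then $\|g_i-c\|\le0.4G$, which is below every clipping radius, so $\hat g_i=g_i$ is unchanged. Hence $g'$ is obtained at the same point $x_{i+1}$ as the deleted round $i+1$. The center $c'$ of that deleted round satisfied $\alpha_{i+1}\|c'-g_i\|>3G$. Since $\|g'-c'\|\le0.4G$, we get $\alpha_{i+1}\|g'-c\|>2.2G$. Thus $g'$ raises an alarm, and this alarm is short because round $i$ is now checked.

A rough answer can play each of the roles $g_i$ and $g'$ at most once. So long alarms outnumber short ones by at most $2K+1$. The total number of alarms is at most $6K+5+CB^6$, which is less than $8K$ for large $B_0$.

Alarm number $8K$ therefore never occurs, and Step~1 covers the whole run. The run ends with an alarm that checks round $n$. Inequality \eqref{eq:afteralarm} with $r=n$ proves the lemma.
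\end{proof}

\paragraph{Phase III.}
Let $n'=\lfloor T/(24B)\rfloor$ and $v=x^{\rm II}-x^{\rm I}$. Compute batch estimates $\hat g_i$ at the points $x^{\rm I}+(i/n')v$ for $1\le i\le n'$, using at most $T/3$ queries. Put
\[
 \hat Q=\frac1{n'}\sum_{i=1}^{n'}\ip{\hat g_i}{v}.
\]
Return $x^{\rm II}$ if $\hat Q\le C_1B^2/T^2$, and $x^{\rm I}$ otherwise. The universal constant $C_1$ is fixed below.

Let $Q$ be the same sum with exact gradients. Lemma~\ref{lem:couple} and a fourth use of Lemma~\ref{lem:conc}(d), with $v_s=v$ during this phase, give $|\hat Q-Q|\le CH/T$. The quantity $Q$ is a right Riemann sum for the derivative of a convex function. Therefore
\[
 0\le Q-\big(\Delta(x^{\rm II})-\Delta(x^{\rm I})\big)\le\frac2{n'}\big(\|\nabla f(x^{\rm I})\|+\|\nabla f(x^{\rm II})\|\big)\le\Delta(x^{\rm I})+\Delta(x^{\rm II})+\frac4{n'^2},
\]
where the last step uses $\|\nabla f(x)\|^2\le2\Delta(x)$.

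If $H\le B^2/T$, Lemma~\ref{lem:fast} gives
\[
 \hat Q\le2\Delta(x^{\rm II})+4/n'^2+CH/T\le C_1B^2/T^2
\]
for a suitable universal $C_1$. The method then returns $x^{\rm II}$, whose error is at most $CH/T$.

If $H>B^2/T$, then \eqref{eq:phaseI} gives $\Delta(x^{\rm I})\le CH/T$. The point $x^{\rm II}$ is returned only if
\[
 \Delta(x^{\rm II})\le\Delta(x^{\rm I})+Q\le\Delta(x^{\rm I})+C_1B^2/T^2+CH/T\le CH/T .
\]

In both cases $\Delta(\hat x)\le CH/T$. By \eqref{eq:Hrange}, this is \eqref{eq:match} with $\kappa=1$. The three phases use at most $T$ queries on every path.\qed

\section{Proofs of Theorem~\ref{thm:pairs} and Corollary~\ref{cor:either}}\label{app:pairs}
Say that a guarantee is \emph{active} at level $j$ if its index $J$ exists and $J\le j$.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Every member of $\mathcal G$ satisfies \eqref{C1}, by Theorem~\ref{thm:char}(i). Fix a level $j$. For each active guarantee, consider the values $k_j\in\{1,\dots,B\}$ for which \eqref{C2} and \eqref{C3} hold at level $j$ for all $Z$ in its class. Decreasing $k_j$ preserves \eqref{C2}, and increasing $k_j$ preserves \eqref{C3}. These values therefore form an interval of integers.

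By hypothesis and Theorem~\ref{thm:char}(i), any two of the intervals intersect. The largest left endpoint then belongs to all of them. Choose it as $k_j$, and take $k_j=1$ if no guarantee is active. The resulting ladder is compatible with every member of $\mathcal G$, and Theorem~\ref{thm:char}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:either}]
Let $k_j$ be the largest value of $\lfloor\ell/2\rfloor$ among the guarantees active at level $j$, or $1$ if there are none. Since $\lfloor\ell/2\rfloor>\ell/4$ for $\ell\ge3$, condition \eqref{C3} is vacuous.

Consider an active guarantee that attains the maximum. Its parameters satisfy $\rho=16H/\ell\le8H_j/k_j$. Its condition \eqref{C1} therefore implies \eqref{C2} at level $j$ for every $Z$ in its class. If all guarantees have the same $\delta$, every active guarantee attains the maximum. If all have the same class, one maximizer is enough. In both cases the ladder is compatible with all of $\mathcal G$.
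\end{proof}

\section{Proofs of Theorems~\ref{thm:price} and~\ref{thm:fixed}}\label{app:price}
\begin{proof}[Proof of Theorem~\ref{thm:price}]
(i) Take the slope $a=2\varepsilon\le1$. The spike law \eqref{eq:spike} has variance at most $M^2q=4a^2T/m$. By \eqref{eq:adaptive} and Markov's inequality, the output under this law is wrong with probability at most
\[
 \frac{2R}a\Big(\frac{2a}{\sqrt m}+\frac1T\Big)=\frac{4R}{\sqrt m}+\frac R{\varepsilon T}\le\frac14 .
\]
So $m$ spikes persuade $\cA$. Apply Lemma~\ref{lem:spike} with $q'=\sigma^2/(2M^2)$. Its noise has variance $\sigma^2$, and $q'/q=\sigma^2m/(32\varepsilon^2T)\le1/32$. This proves \eqref{eq:tail-lower}.

(ii) Let $\E Z^p\le\sigma^p$. Since $z\min\{z/\rho,1\}\le z^p\rho^{1-p}$,
\begin{equation}\label{eq:C1moment}
 \text{\eqref{C1} holds whenever}\quad H^p\ge T\sigma^p\ell^{p-1}.
\end{equation}
Similarly, \eqref{C2} holds if $H^p\ge T\sigma^pk^{p-1}$. By Markov's inequality, \eqref{C3} holds if $H^p\ge T\sigma^pm^{p-1}e^{\ell/(4m)}$ for all $k\le m\le\ell/4$.

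The function $m\mapsto m^{p-1}e^{\ell/(4m)}$ is nonincreasing for $m\le\ell/4$. Also, $x^{p-1}\le e^x$ at $x=\ell/(4k)$ gives $\ell^{p-1}\le4k^{p-1}e^{\ell/(4k)}$. All three conditions thus follow from
\[
 H^p\ge4T\sigma^pk^{p-1}e^{\ell/(4k)}.
\]
Since $H>2T\varepsilon$, this holds for $\varepsilon=2\sigma(k/T)^{1-1/p}\delta^{-1/(4pk)}$. Theorem~\ref{thm:char}(ii) gives \eqref{eq:tail-upper}.

For the last assertion, take $p=2$ and integrate the quantile bound over $\delta$. Use the bound at $\delta=e^{-3}$ for larger $\delta$, and $\Delta(\hat x)\le2$ for $\delta<e^{-B}$. This gives
\[
 \E\Delta(\hat x)\le C\big(\sigma\sqrt{k/T}+B^2/T^2+e^{-B}\big).
\]
For $B=\lfloor\sqrt T/10\rfloor$, the last two terms are at most $C/T$. The case $\sigma=0$ follows by letting $\sigma\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\nu$ be the noise law and $\sigma^2$ its variance. Drop the subscript $T$, and put $\pi=\nu([M,2M])$ with $M=T/m$. We may assume that $\pi>0$. By symmetry, the fixed instance is the sign test for $f_-$ at slope $1$ with $Y=-1+W$ and $W\sim\nu$.

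Let $\nu'$ be $\nu$ conditioned on $[M,2M]$, let $\mu'$ be its mean, and put $q=2/\mu'$. Then $q\le2m/T\le1$ for large $T$. As a comparison instance, take $W\sim(1-q)\nu+q\nu'$. Now $\E Y=1$, so this is a test for $f_+$. Its variance is at most $\sigma^2+2Mq\mu'=\sigma^2+4T/m$. By \eqref{eq:adaptive}, its output is wrong with probability at most
\[
 2R\Big(\frac\sigma{\sqrt T}+\frac2{\sqrt m}+\frac1T\Big)\le\frac18+o(1),
\]
which is at most $1/4$ for large $T$.

Let $U$ be the set of indices drawn from $\nu'$. Since $\E|U|\le2m$, the event $\{\hat x>0,\ |U|\le4m\}$ has probability at least $1/4$. Given $U$, the sample has density at most $\pi^{-|U|}$ with respect to $\nu^{\otimes T}$. On the fixed instance, therefore, $\Prob\{\hat x>0\}\ge\pi^{4m}/4$. This proves \eqref{eq:fixed}.

For log-normal magnitudes and $R_T=T^{o(1)}$, we have $\log(1/\pi)=O(\log^2T)$ and $m=T^{o(1)}$. Hence $\delta_T=\pi^{4m}/8$ satisfies $\log(1/\delta_T)=T^{o(1)}$. At $\delta=\delta_T$, the proposed bound tends to zero. The error, however, is at least $1/2$ with probability at least $2\delta_T$, which is a contradiction.
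\end{proof}

\end{document}
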